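\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Rm}{R_m^{\mathrm{det}}}
\newcommand{\Ra}{R_a^{\mathrm{det}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\den}{\operatorname{den}}

\begin{document}

\title{Universal Wyner-Ziv Coding with Deterministic Encoders for Distortion Constrained Side-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Watanabe and Kuzuoka studied Wyner-Ziv coding of a finite-alphabet i.i.d.\ source when the side-information is only known to have distortion at most $E$. Their encoders are stochastic. We ask what a deterministic encoder can do. Suppose that one distortion measure is used for both the side-information and the reproduction, and that the target distortion is $D<E$. Under the average distortion constraint, we show that the side-information is useless. Under the maximum distortion constraint, we show that the rate is at least the common reconstruction rate of every memoryless channel with distortion at most $E$. It therefore stays bounded away from zero as $D\uparrow E$, provided that $E$ is below the zero-rate distortion. For the uniform $q$-ary source with Hamming distortion and $D<1-1/q$, we prove that maximum distortion constrained side-information is useless if and only if $D+2E\ge 1-1/q$, and that the rate is within one bit of $\min\{2E,1-D\}\log q$ for every $q$. The exact rate below this threshold remains open.
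\end{abstract}

\section{Introduction}

The Wyner-Ziv theorem \cite{WZ} gives the rate of lossy source coding when the decoder observes the source through a known memoryless channel. Watanabe and Kuzuoka \cite{WK} replaced knowledge of the channel by a guarantee of quality: the side-information has distortion at most $E$, and is otherwise arbitrary. Their codes permute the source at random and tell the decoder which permutation was used. This paper asks what is lost when the encoder has no randomness.

The following situation shows why something should be lost. A decoder holds a copy of the source with distortion $E$, and a message improves it to a copy with distortion $D<E$. If the message is a function of the source, then the improved copy is itself legitimate side-information for that message. The decoder may therefore decode again, and the guarantee must still hold. A stochastic encoder is free of this obligation, because the improved copy depends on its random choices, while the side-information is not allowed to.

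As in \cite{WK}, the constraint on the side-information is imposed either on average or with probability tending to one; the latter is called the maximum distortion constraint. We write $\Ra(D|E)$ and $\Rm(D|E)$ for the corresponding optimal rates of deterministic encoders, and $R(D)$ for the rate-distortion function without side-information. In this summary the alphabets are finite, the two distortion measures coincide, and $D<E$.

For the average constraint, a short argument gives $\Ra(D|E)=R(D)$. For stochastic encoders, \cite{WK} found this collapse in lossless coding and showed that it can fail for $D>0$.

For the maximum constraint, we show that $\Rm(D|E)$ is at least Steinberg's common reconstruction rate \cite{Steinberg} for every memoryless channel with distortion at most $E$. No common reconstruction is demanded in our problem; the bound comes from universality alone. It follows that, if $E$ is below the zero-rate distortion, even an arbitrarily small improvement of the side-information costs a fixed positive rate.

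Our sharpest result concerns the maximum constraint for the uniform $q$-ary source with Hamming distortion and $D<1-1/q$. We prove that
\[
\Rm(D|E)=R(D)\quad\Longleftrightarrow\quad D+2E\ge 1-\frac1q .
\]
This is a lossy version of the Plotkin threshold. We also show that $\Rm(D|E)$ is within one bit of $\min\{2E,1-D\}\log q$. Thus, up to a bounded number of bits per symbol, a deterministic encoder can do no better than to correct all the errors or to ignore the side-information. A stochastic encoder needs at most $(E-D)\log q+1$ bits.

The closest earlier work concerns exact recovery. For Hamming distortion, Orlitsky and Viswanathan \cite{OV} related the deterministic lossless problem to codes of relative distance $2E$. Its separation from the randomized problem is known; see Chumbalov and Romashchenko \cite{CR}. That reduction does not extend directly to $D>0$, since words sharing a message may then be close together. Adversarial lossy coding has also been studied for remote sources, with stochastic encoders \cite{BDJP}, and in joint source-channel coding \cite{KMP}. We know of no previous treatment of deterministic encoders for the lossy problem of \cite{WK}.

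There is also a connection with forbidden distances. In the Hamming case, words sharing a message essentially cannot be at a relative distance between $2D$ and $2E$. For the uniform source, a positive lower bound on the rate can therefore be obtained from Frankl and R\"odl \cite{FR} or Keevash and Long \cite{KL}. The pairwise condition cannot give our threshold in general: a subcube of dimension $2Dn$ satisfies it, and for large $q$ is exponentially larger than a ball of radius $Dn$. Our converse uses the repeated decoding described above together with two borrowed tools, the pinning lemma \cite{Montanari,RT} and the density of one-inclusion graphs \cite{HLW,DS}.

Section \ref{sec:prelim} sets up the problem, and Section \ref{sec:main} states the results. The three theorems are proved in Sections \ref{sec:average}, \ref{sec:maximum} and \ref{sec:hamming}.

\section{Preliminaries}\label{sec:prelim}

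\subsection{Notations}

All alphabets are finite, $\log$ has base two, and $h$ is the binary entropy function. Random vectors are written as $X^n$; we omit the superscript on deterministic words. For $S\subset\{1,\ldots,n\}$, the restriction of a word $x$ to $S$ is $x_S$, and $A_S=\{x_S:x\in A\}$. The unnormalized Hamming distance is $\rho$, and $\|\cdot\|$ is the $\ell_1$ norm. If $X^n$ has distribution $\mu$, then $\mu_i$ and $\mu_{ij}$ are the distributions of $X_i$ and $(X_i,X_j)$.

\subsection{Problem Formulation}

The source $X^n$ is i.i.d.\ with distribution $P_X$ on $\cX$. The distortion measures are
\[
e:\cX\times\cY\to[0,e_{\max}],\qquad d:\cX\times\hat\cX\to[0,d_{\max}],
\]
with $\min_y e(x,y)=\min_{\hat x}d(x,\hat x)=0$ for every $x$. Their per-letter averages on words are $e_n$ and $d_n$.

The side-information $Y^n$ is produced from $X^n$ by an arbitrary channel $W^n$. We use the two classes of channel sequences from \cite{WK}. The class $\cW_a(E)$ is defined by $\Ex[e_n(X^n,Y^n)]\le E$ for all $n$. The class $\cW_m(E)$ is defined by $\Pr\{e_n(X^n,Y^n)>E\}\le\delta_n$, where $\delta_n\to0$ is a nonnegative sequence common to the class. Our results hold for every choice of this sequence.

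A deterministic code is a pair of maps $\varphi_n:\cX^n\to\mathcal M_n$ and $\psi_n:\mathcal M_n\times\cY^n\to\hat\cX^n$.

\begin{definition}
$\Rm(D|E)$ is the infimum of the rates $R$ such that, for every $\varepsilon>0$ and all large $n$, some deterministic code satisfies
\[
\frac1n\log|\mathcal M_n|\le R+\varepsilon,\qquad
\Ex[d_n(X^n,\psi_n(\varphi_n(X^n),Y^n))]\le D+\varepsilon
\]
simultaneously for all channels in $\cW_m(E)$. Using $\cW_a(E)$ instead defines $\Ra(D|E)$.
\end{definition}

Allowing $\varphi_n$ to be stochastic gives the functions $R_m(D|E)$ and $R_a(D|E)$ of \cite{WK}.

Our general results assume that a reproduction can be reused as side-information: there is a map $\kappa:\hat\cX\to\cY$ such that
\begin{equation}\label{eq:reuse}
e(x,\kappa(\hat x))\le d(x,\hat x)\quad\text{for all }x,\hat x.
\end{equation}
We apply $\kappa$ to words letter by letter. Condition \eqref{eq:reuse} holds when $\cY=\hat\cX$ and $e=d$.

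For a single-letter channel $W$, let $e(P_X,W)$ be its expected distortion, and put
\[
\cW_1(E)=\{W:e(P_X,W)\le E\},\qquad E_*=\min_{y\in\cY}\Ex[e(X,y)].
\]
The following known bound is used only for comparison.

\begin{proposition}[{\cite[Theorem 6]{WK}}]\label{prop:stochastic}
Let $U$ be a random function from $\cY$ to $\hat\cX$, drawn from $X$ by a fixed test channel so that $U-X-Y$ is a Markov chain. If $\Ex[d(X,U(Y))]\le D$ for all $W\in\cW_1(E)$, then
\[
R_m(D|E)\le\max_{W\in\cW_1(E)}I(U;X|Y).
\]
\end{proposition}

\subsection{Common Reconstruction Problem}

Steinberg \cite{Steinberg} considered Wyner-Ziv coding for a known channel $W$ under the additional requirement that the encoder can compute the decoder's output. The optimal rate is
\begin{equation}\label{eq:CR}
R_{CR}(D|W)=\min I(X;\hat X|Y),
\end{equation}
where the minimum is over $P_{\hat X|X}$ with $\Ex[d(X,\hat X)]\le D$, and $\hat X-X-Y$ is a Markov chain. We only need \eqref{eq:CR} as a definition. The feasible set is compact and does not depend on $W$, so $R_{CR}(D|W)$ is continuous in $W$. By compactness it is also right-continuous in $D$.

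\section{Main Result}\label{sec:main}

\subsection{Statements of General Results}

\begin{theorem}\label{thm:average}
Assume \eqref{eq:reuse}. For $0\le D<E$,
\[
\Ra(D|E)=R(D).
\]
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:average}.
\end{IEEEproof}

When $e=d$ and $D\ge E$, the decoder can output $Y^n$ and both rates are zero. Theorem \ref{thm:average} thus determines $\Ra$ completely in the case $e=d$.

\begin{theorem}\label{thm:maximum}
Assume \eqref{eq:reuse}. For $0\le D<E$,
\[
\Rm(D|E)\ge\max_{W\in\cW_1(E)}R_{CR}(D|W).
\]
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:maximum}.
\end{IEEEproof}

The lower bound for stochastic encoders in \cite{WK} has the Wyner-Ziv function in place of $R_{CR}$. The difference is most visible near $D=E$.

\begin{corollary}\label{cor:jump}
If $e=d$ and $0<E<E_*$, then
\[
\lim_{D\uparrow E}\Rm(D|E)>0=\Rm(E|E).
\]
\end{corollary}
\begin{IEEEproof}
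Take $W\in\cW_1(E)$ with positive entries. The limit is at least $R_{CR}(E|W)$. If this were zero, a minimizer would satisfy $P_{\hat X|X=x}=P_{\hat X|Y=y}$ for all $y$ and all $x$ with $P_X(x)>0$. Then $\hat X$ would be independent of $X$, and its distortion would be at least $E_*>E$.
\end{IEEEproof}

\begin{remark}
If $d$ is the Hamming distortion, then \eqref{eq:reuse} holds for every nonzero $e$ after $e$ and $E$ are divided by $e_{\max}$. In that case the conclusions of Theorems \ref{thm:average} and \ref{thm:maximum} hold for all $D<E/e_{\max}$.
\end{remark}

\subsection{Hamming Example}\label{sec:example}

In this subsection, $\cX=\cY=\hat\cX$ has $q\ge2$ elements, $P_X$ is uniform, and $e=d$ is the Hamming distortion. Then $E_*=1-1/q$ and $R(t)=\log q-h_q(t)$, where
\[
h_q(t)=\begin{cases}h(t)+t\log(q-1),&0\le t\le E_*,\\ \log q,&t\ge E_*.\end{cases}
\]

\begin{theorem}\label{thm:hamming}
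For the uniform $q$-ary source with Hamming distortion, let $0\le D<\min\{E,E_*\}$ and $\lambda=\min\{1,(D+2E)/E_*\}$. Then
\begin{equation}\label{eq:hamming}
\lambda R(D/\lambda)\le\Rm(D|E)\le R(D)-R(D+2E).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:hamming}.
\end{IEEEproof}

At $D=0$, the two sides of \eqref{eq:hamming} are the Plotkin and Gilbert-Varshamov bounds on the redundancy of a code of relative distance $2E$.

\begin{corollary}\label{cor:threshold}
Under the assumptions of Theorem \ref{thm:hamming}, $\Rm(D|E)=R(D)$ if and only if $D+2E\ge1-1/q$. Moreover,
\[
\bigl|\Rm(D|E)-\min\{2E,1-D\}\log q\bigr|\le1 .
\]
\end{corollary}
\begin{IEEEproof}
If $D+2E\ge E_*$, both sides of \eqref{eq:hamming} equal $R(D)$. Otherwise $R(D+2E)>0$. The second claim follows from \eqref{eq:hamming}, from $\lambda\ge\min\{1,D+2E\}$, and from
\[
\min\{t,1\}\log q\le h_q(t)\le\min\{t,1\}\log q+1 .
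\]
\end{IEEEproof}

For comparison, let $U$ in Proposition \ref{prop:stochastic} be the identity function with probability $D/E$, and the constant function with value $X$ otherwise. Then $I(U;X|Y)=(1-D/E)H(X|Y)$, and Fano's inequality gives
\[
R_m(D|E)\le(E-D)\log q+1 .
\]

For $q=2$, a classical algebraic bound gives a further converse, which is useful when $E$ is small. It is proved in Appendix \ref{app:binary}.

\begin{proposition}\label{prop:binary}
For the uniform binary source with Hamming distortion and $0<D<E<1/2$,
\[
\Rm(D|E)\ge R(D)-R(D+E)>h(D+E-2DE)-h(D)\ge R_m(D|E).
\]
\end{proposition}

For example, at $D=0.1$ and $E=0.2$ the deterministic rate is exactly $1-h(0.1)\approx0.531$, while the stochastic rate is below $0.358$. For $1/6<E<1/2$, the jump in Corollary \ref{cor:jump} equals $1-h(E)$. A slight improvement of the decoder's copy then costs as much as sending a new copy.

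\subsection{Discussion on Randomness}

These effects are sensitive to even a bounded number of random bits. Let $e=d$, and split the coordinates into $m$ blocks of equal length. The encoder chooses $j$ cyclically consecutive blocks at random, reports its choice, and describes the other blocks with vanishing distortion. The decoder copies $Y^n$ on the chosen blocks. Each coordinate is chosen with probability $j/m$, independently of $(X^n,Y^n)$. For either channel class, this achieves distortion $jE/m$ at rate $(1-j/m)H(X)$.

With $j=m-1$, the rate tends to zero as $m$ grows, in contrast to Corollary \ref{cor:jump}. For the uniform binary source, a single fair coin achieves $D=E/2$ at rate $1/2$. Without the coin, Theorem \ref{thm:average} gives $\Ra(E/2|E)=1-h(E/2)$, which tends to one as $E\downarrow0$.

Randomness does not help if the channel may read the message as well as the source. The proof of Theorem \ref{thm:average} then applies unchanged to stochastic encoders. For the maximum constraint, the encoder may as well send, for each source word, the message with the least worst-case distortion.

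\section{Proof of Theorem \ref{thm:average}}\label{sec:average}

An ordinary rate-distortion code achieves $R(D)$. For the converse, consider a deterministic code with distortion at most $D+\varepsilon<E$ throughout $\cW_a(E)$. Put $M=\varphi_n(X^n)$, and let $g:\mathcal M_n\to\hat\cX^n$ attain
\[
D_0=\min_g\Ex[d_n(X^n,g(M))].
\]
Let $t=\min\{1,E/D_0\}$, with $t=1$ if $D_0=0$. Consider the channel that, with probability $t$ and independently of $X^n$, outputs $\kappa(g(\varphi_n(X^n)))$. Otherwise it outputs a word of zero distortion. By \eqref{eq:reuse}, its average distortion is at most $tD_0\le E$.

In the first case the decoder's output is a function of $M$, so its expected distortion is at least $D_0$. Therefore
\[
D+\varepsilon\ge tD_0=\min\{D_0,E\},
\]
which forces $D_0\le D+\varepsilon$. The ordinary converse, applied to the code $(\varphi_n,g)$, gives $\frac1n\log|\mathcal M_n|\ge R(D+\varepsilon)$. Let $\varepsilon\downarrow0$. \hfill\IEEEQED

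\section{Proof of Theorem \ref{thm:maximum}}\label{sec:maximum}

We first extract from a code a large set of words sharing a message. Repeated decoding creates a gap in the distortions attained on this set. We use the gap to construct an estimate of $X_i$ that does not look at $Y_i$.

\subsection{Refinable Sets}

For $A\subset\cX^n$ and $y\in\cY^n$, write $N(y)=\{x\in A:e_n(x,y)\le E\}$. We call $A$ \emph{$(D,E)$-refinable} if for every $y$ there is $z\in\hat\cX^n$ with $d_n(x,z)\le D$ for all $x\in N(y)$.

\begin{lemma}\label{lem:reduction}
Let $R>\Rm(D|E)$ and $D'>D$. For all large $n$ there is a $(D',E)$-refinable set $A$ whose words have a common type $P_n$, where $P_n\to P_X$ and
\[
\frac1n\log|A|\ge H(X)-R-o(1).
\]
\end{lemma}
\begin{IEEEproof}
Fix $D''\in(D,D')$ and take a code of rate at most $R$ and distortion at most $D''$. Define
\[
\omega(x)=\max_{y:\,e_n(x,y)\le E}d_n(x,\psi_n(\varphi_n(x),y)).
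\]
The channel that outputs a maximizing $y$ belongs to $\cW_m(E)$. Hence $\Ex[\omega(X^n)]\le D''$ and
\[
\Pr\{\omega(X^n)\le D'\}\ge1-D''/D'>0 .
\]
Discard the words whose type is farther than $n^{-1/3}$ from $P_X$; their probability tends to zero. Partition the remaining words with $\omega(x)\le D'$ by type and by message. Each part is $(D',E)$-refinable, and some part has probability at least $2^{-nR-o(n)}$. A word of type $P_n$ has probability at most $2^{-nH(P_n)}$, which gives the bound on $|A|$.
\end{IEEEproof}

For a $(D,E)$-refinable set $A$, call $z\in\hat\cX^n$ \emph{isolating} if no $x\in A$ satisfies $D<d_n(x,z)\le E$.

\begin{lemma}\label{lem:isolating}
Assume \eqref{eq:reuse} and $D<E$, and let $A$ be $(D,E)$-refinable. For every $y$ there is an isolating $z$ such that $d_n(x,z)\le D$ for all $x\in N(y)$.
\end{lemma}
\begin{IEEEproof}
Among the words $y'$ with $N(y')\supset N(y)$, choose one that maximizes $|N(y')|$. Let $z$ be a reproduction for $y'$ given by refinability. Then
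\[
N(y')\subset\{x\in A:d_n(x,z)\le D\}\subset\{x\in A:d_n(x,z)\le E\}\subset N(\kappa(z)).
\]
By maximality, all four sets are equal.
\end{IEEEproof}

\subsection{Weakly Correlated Distributions}

For a distribution $\mu$ on $\cX^n$, define
\[
\cor(\mu)=\frac1{n^2}\sum_{i,j=1}^n\|\mu_{ij}-\mu_i\times\mu_j\|.
\]
If $u(x)=\frac1n\sum_iu_i(x_i)$ with $0\le u_i\le b$, then summing the covariances gives
\begin{equation}\label{eq:variance}
\operatorname{Var}_\mu(u)\le b^2\cor(\mu).
\end{equation}

A \emph{random list with parameter $T$} is $L=(i_1,\ldots,i_\tau)$, where $\tau$ is uniform on $\{0,\ldots,T-1\}$ and the entries are independent and uniform on $\{1,\ldots,n\}$. The next lemma is the pinning lemma of \cite{Montanari,RT}. Its short proof is recalled in Appendix \ref{app:pinning}.

\begin{lemma}\label{lem:pinning}
Let $X^n$ have any distribution, and let $L$ be an independent random list with parameter $T$. The conditional distribution $\mu$ of $X^n$ given $(L,X_L)$ satisfies
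\[
\Ex[\cor(\mu)]\le\sqrt{2\ln|\cX|/T}.
\]
\end{lemma}

\subsection{Construction of the Estimate}

Since $E>0$, the channels with positive entries and $e(P_X,W)<E$ are dense in $\cW_1(E)$. By continuity it suffices to treat such a $W$. Let $\gamma>0$ be its smallest entry. Fix $R>\Rm(D|E)$ and $D'\in(D,E)$, and take $A$ from Lemma \ref{lem:reduction}. Below, isolating words refer to the pair $(D',E)$.

In the rest of this section, $X^n$ is uniform on $A$, and $Y^n$ is its output through the memoryless channel $W$. Let $G=(L,X_L)$, where $L$ is an independent random list with parameter $T=\lceil\sqrt n\rceil$. Write $\mu[G,y]$ for the conditional distribution of $X^n$ given $G$ and $Y^n=y$, and put $\mu=\mu[G,Y^n]$. Lemma \ref{lem:pinning}, applied conditionally on $Y^n$, and the law of large numbers give
\begin{equation}\label{eq:limits}
\Ex[\cor(\mu)]\to0,\qquad \Ex[\mu(N(Y^n))]=\Pr\{e_n(X^n,Y^n)\le E\}\to1 .
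\end{equation}

For an isolating $z$, let $\hat N(z)=\{x\in A:d_n(x,z)\le D'\}$ and $\beta=\mu(\hat N(z))$. The function $d_n(\cdot,z)$ takes no value in $(D',E]$ on $A$, so its variance under $\mu$ is at least $\beta(1-\beta)(E-D')^2$. By \eqref{eq:variance}, simultaneously for all isolating $z$,
\begin{equation}\label{eq:zeroone}
\min\{\mu(\hat N(z)),\,1-\mu(\hat N(z))\}\le\theta:=\frac{2d_{\max}^2\cor(\mu)}{(E-D')^2}.
\end{equation}
Let $\Omega$ be the event that $\mu(N(Y^n))>1/2$ and $\theta<\gamma^2/2$. It is determined by $(G,Y^n)$, and \eqref{eq:limits} gives $\Pr(\Omega)\to1$.

Fix an order on $\hat\cX^n$. Define $g(G,y)$ to be the first isolating $z$ with $\mu[G,y](\hat N(z))>1/2$, or a fixed word if there is none. On $\Omega$, Lemma \ref{lem:isolating} shows that such a $z$ exists for $y=Y^n$. By \eqref{eq:zeroone}, it satisfies $\mu(\hat N(z))\ge1-\theta$.

Suppose that $y$ differs from $Y^n$ in at most one coordinate. Bayes' rule gives $\mu[G,y]\le\gamma^{-2}\mu$ pointwise. On $\Omega$, any set of $\mu$-probability at most $\theta$ therefore has $\mu[G,y]$-probability less than $1/2$. By \eqref{eq:zeroone}, the same isolating words qualify for $y$ as for $Y^n$. Thus
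\begin{equation}\label{eq:stable}
g(G,y)=g(G,Y^n)\quad\text{on }\Omega .
\end{equation}

Fix a letter $y_0\in\cY$. Let $\hat X_i$ be the $i$th letter of
\[
g\bigl(G,(Y_1,\ldots,Y_{i-1},y_0,Y_{i+1},\ldots,Y_n)\bigr).
\]
This estimate does not use $Y_i$, so $\hat X_i-X_i-Y_i$ is a Markov chain. By \eqref{eq:stable}, $\hat X^n=g(G,Y^n)$ on $\Omega$. Hence
\begin{equation}\label{eq:distortion}
\Ex[d_n(X^n,\hat X^n)]\le D'+d_{\max}\bigl(\Pr(\Omega^c)+\Ex[\theta]\bigr)=D'+o(1).
\end{equation}

\subsection{Single-Letter Bound}

Let $J$ be an independent uniform index. Then $X_J\sim P_n$, the channel from $X_J$ to $Y_J$ is $W$, and $\hat X_J-X_J-Y_J$ is a Markov chain. Since $\hat X_i$ is a function of $(G,Y^n)$,
\begin{align*}
\log|A|&=I(X^n;Y^n)+I(X^n;G|Y^n)+H(X^n|G,Y^n)\\
&\le\sum_iI(X_i;Y_i)+T\log|\cX|+\sum_iH(X_i|\hat X_i,Y_i)\\
&\le nI(X_J;Y_J)+nH(X_J|\hat X_J,Y_J)+o(n)\\
&=nH(P_n)-nI(X_J;\hat X_J|Y_J)+o(n).
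\end{align*}
Lemma \ref{lem:reduction} now yields $R\ge I(X_J;\hat X_J|Y_J)-o(1)$. Pass to a subsequence along which the distribution of $(X_J,\hat X_J)$ converges. With \eqref{eq:distortion}, this gives $R\ge R_{CR}(D'|W)$. Finally let $D'\downarrow D$ and $R\downarrow\Rm(D|E)$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:hamming}}\label{sec:hamming}

Throughout this section we are in the setting of Section \ref{sec:example}.

\subsection{Proof of Converse Part}

There are three steps. We show that a set exponentially larger than a Hamming ball has a projection with many pairs of adjacent words. We then attach weakly correlated distributions to a dense part of this projection, so that their marginals vary slowly. For a refinable set, such a family cannot cross the gaps in the distances, and this confines the dense part to a small ball.

\subsubsection{Dense Projections}

Let $B\subset\cX^S$ be nonempty. For $i\in S$, an \emph{$i$-line} of $B$ is a maximal subset whose words agree outside coordinate $i$. Define
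\[
\den(B)=\frac1{|B|}\sum_{i\in S}\ \sum_{\ell:\ i\text{-line}}(|\ell|-1)
=\sum_{i\in S}\left(1-\frac{|B_{S\setminus\{i\}}|}{|B|}\right).
\]
For $q=2$ this is the density of the one-inclusion graph \cite{HLW}. Related quantities for larger alphabets appear in \cite{DS}.

\begin{lemma}\label{lem:density}
The density has the following properties.
\begin{enumerate}
\item[(a)] $\den(B)\le E_*|S|$.
\item[(b)] For every $v\in\cX^S$, some $\xi\in B$ has $\rho(\xi,v)\ge\den(B)$.
\item[(c)] Fix $0<D_1<E_*$. If $A\subset\cX^n$ satisfies $\den(A_S)\le D_1n$ for every $S$, then $\log|A|\le nh_q(D_1)+o(n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (a) follows from $|B|\le q|B_{S\setminus\{i\}}|$. For (b), each $i$-line $\ell$ has at least $|\ell|-1$ words with $\xi_i\ne v_i$. So the average of $\rho(\xi,v)$ over $B$ is at least $\den(B)$.

For (c), put $a=\lceil D_1n\rceil$ and $s=\lceil a/E_*\rceil$, so that $a\le s\le n$ for large $n$. Let $\alpha_r$ be the average of $|A_S|$ over the sets $S$ of size $r$. For each such $S$, the assumption gives
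\[
(r-a)|A_S|\le\sum_{i\in S}|A_{S\setminus\{i\}}|.
\]
Averaging yields $(r-a)\alpha_r\le r\alpha_{r-1}$. Since $\alpha_s\le q^s$,
\[
|A|=\alpha_n\le q^s\prod_{r=s+1}^n\frac r{r-a}=q^s\binom na\Big/\binom sa .
\]
Stirling's formula and the identity $h(E_*)=\log q-E_*\log(q-1)$ give $q^s/\binom sa=(q-1)^a2^{o(n)}$. This proves (c).
\end{IEEEproof}

\subsubsection{A Slowly Varying Family}

For distributions on $\cX^n$, put $\Delta(\mu,\mu')=\frac1n\sum_j\|\mu_j-\mu'_j\|$. Adjacent words of $A_S$ may extend to very distant words of $A$. The next lemma overcomes this by using distributions as extensions. It holds for every set $A$.

\begin{lemma}\label{lem:family}
For every $\eta>0$ there is an integer $k=k(\eta,q)$ with the following property. Let $A\subset\cX^n$ and $\den(A_S)>\eta n$. Then there are a set $C\subset A_S$ with $\den(C)\ge\den(A_S)-\eta n$, and distributions $\mu^\xi$ on $A$ for $\xi\in C$, such that:
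\begin{enumerate}
\item[(i)] $\rho(x_S,\xi)\le k$ for every $x$ in the support of $\mu^\xi$;
\item[(ii)] $\cor(\mu^\xi)\le\eta^2$;
\item[(iii)] any two elements of $C$ are joined by a sequence in $C$ whose consecutive elements $\xi,\xi'$ satisfy $\Delta(\mu^\xi,\mu^{\xi'})\le\eta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $B=A_S$, and choose $f:B\to A$ with $f(\xi)_S=\xi$. Let $K$ be the Markov kernel on $B$ that picks $i\in S$ uniformly and moves to a uniform point of the $i$-line through the current word. With respect to the uniform distribution on $B$, it is an average of orthogonal projections. So it is self-adjoint with spectrum in $[0,1]$.

Let $\nu^\xi$ be the image of $K^k(\xi,\cdot)$ under $f$. Its support satisfies (i). Draw $\xi$ uniformly from $B$ and $\xi'$ from $K(\xi,\cdot)$. For $F\subset A$, let $u$ be the indicator of $f^{-1}(F)$, so that $\nu^\xi(F)=(K^ku)(\xi)$. Then
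\[
\Ex\bigl[(\nu^\xi(F)-\nu^{\xi'}(F))^2\bigr]
=2\langle u,K^{2k}(1-K)u\rangle
\le2\max_{0\le t\le1}t^{2k}(1-t)\le\frac1k .
\]
In particular,
\begin{equation}\label{eq:smooth}
\Ex|\nu^\xi(F)-\nu^{\xi'}(F)|\le k^{-1/2}.
\end{equation}

Next we pin all the distributions $\nu^\xi$ using the same randomness. Let $L$ be a random list with parameter $T$, and let $V$ be uniform on $(0,1)$, independent of each other and of $(\xi,\xi')$. Order the possible values of $x_L$, of which there are at most $q^T$. Let $w(\xi)$ be the least $w$ with $\nu^\xi\{x_L\le w\}\ge V$, and set
\[
\mu^\xi=\nu^\xi(\,\cdot\mid x_L=w(\xi)).
\]
Given $\xi$ and $L$, the value $w(\xi)$ is distributed as $x_L$ under $\nu^\xi$. By Lemma \ref{lem:pinning},
\begin{equation}\label{eq:pinned}
\Ex[\cor(\mu^\xi)]=\Ex[\cor(\mu^{\xi'})]\le\sqrt{2\ln q/T}.
\end{equation}

If $w(\xi)\ne w(\xi')$, then $V$ lies between $\nu^\xi\{x_L\le w\}$ and $\nu^{\xi'}\{x_L\le w\}$ for some $w$. By \eqref{eq:smooth}, this has probability at most $q^Tk^{-1/2}$.

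To treat the case $w(\xi)=w(\xi')$, fix $L$, a value $w$, a coordinate $j$ and a letter $b$. Put
\[
p=\nu^\xi\{x_L=w\},\qquad r=\nu^\xi\{x_L=w,\ x_j=b\},
\]
and define $p',r'$ from $\xi'$ in the same way. Given $(\xi,\xi',L)$, the event $w(\xi)=w(\xi')=w$ has probability at most $\min\{p,p'\}$. On this event, $\mu^\xi_j(b)=r/p$ and $\mu^{\xi'}_j(b)=r'/p'$. Since $r'\le p'$,
\[
p\left|\frac rp-\frac{r'}{p'}\right|\le|r-r'|+|p-p'| .
\]
Apply \eqref{eq:smooth} to both terms, sum over $w$ and $b$, and average over $j$ and $L$. Using $\Delta\le2$ when $w(\xi)\ne w(\xi')$, we obtain
\begin{equation}\label{eq:close}
\Ex[\Delta(\mu^\xi,\mu^{\xi'})]\le(2q^T+2q^{T+1})k^{-1/2}.
\end{equation}

Call a pair of words of $B$ \emph{good} if both satisfy (ii) and their distributions have $\Delta\le\eta$. Choose first $T$ and then $k$ large, depending only on $\eta$ and $q$. By \eqref{eq:pinned}, \eqref{eq:close} and Markov's inequality, $(\xi,\xi')$ is then good with probability at least $1-\eta$. Fix a value of $(L,V)$ for which this remains true.

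Consider the connected components of the graph of good pairs. Suppose that a line $\ell$ meets $m_\ell$ components. It contains at least $|\ell|(m_\ell-1)$ ordered pairs from different components. None of them is good, and each is drawn as $(\xi,\xi')$ with probability $1/(|B||S||\ell|)$. Summing over the lines in all directions gives $\sum_\ell(m_\ell-1)\le\eta|B||S|$. Consequently, summing over the components $C$,
\[
\sum_C|C|\den(C)=\sum_\ell(|\ell|-m_\ell)\ge|B|\bigl(\den(B)-\eta n\bigr).
\]
Some component $C$ thus has $\den(C)\ge\den(B)-\eta n>0$. It has at least two elements, so each of them lies in a good pair and satisfies (ii). Property (iii) holds because $C$ is connected.
\end{IEEEproof}

\subsubsection{Projections of Refinable Sets}

\begin{lemma}\label{lem:key}
Let $0\le D<E$ and $D<D_1<E_*$, and assume $D_1+2E>E_*$. For all large $n$, every nonempty $(D,E)$-refinable set $A\subset\cX^n$ satisfies $\den(A_S)\le D_1n$ for every $S$.
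\end{lemma}
\begin{IEEEproof}
Choose $\eta>0$ with
\[
10\eta<\min\{E-D,\ D_1-D,\ D_1+2E-E_*\}.
\]
Take $k$ from Lemma \ref{lem:family}, and let $n$ satisfy $2k+2\le\eta n$. Suppose that $\den(A_S)>D_1n$, and take $C$ and $\mu^\xi$ from that lemma. By Lemma \ref{lem:density}(a) and the choice of $C$,
\begin{equation}\label{eq:large}
E_*|S|\ge D_1n,\qquad\den(C)\ge(D_1-\eta)n .
\end{equation}

Write $d_n(\mu,\mu')$ for the expected distortion between independent samples, and identify words with point masses. We use two facts, valid for every distribution $\mu'$.
\begin{enumerate}
\item[(F1)] By \eqref{eq:variance} and (ii), the function $d_n(\cdot,\mu')$ has variance at most $\eta^2$ under $\mu^\xi$. In particular, some $x\in A$ has $|d_n(x,\mu')-d_n(\mu^\xi,\mu')|\le\eta$.
\item[(F2)] Along a sequence as in (iii), $d_n(\mu^\xi,\mu')$ changes by at most $\eta$ at each step.
\end{enumerate}

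We first show that all the distributions are close to each other. If $x,x'\in A$ and $d_n(x,x')\le2E-\eta$, some word is within Hamming distance $\lceil\rho(x,x')/2\rceil\le En$ of both. Refinability then gives $d_n(x,x')\le2D$. Applying (F1) once in each argument, we find
\begin{equation}\label{eq:pairgap}
d_n(\mu^\xi,\mu^\zeta)\notin(2D+2\eta,\ 2E-3\eta]\qquad(\xi,\zeta\in C).
\end{equation}
Two independent samples from $\mu^\xi$ differ in at most $2k$ coordinates of $S$. In any other coordinate they differ with probability at most $1-1/q=E_*$. By \eqref{eq:large},
\[
d_n(\mu^\xi,\mu^\xi)\le\eta+E_*-D_1\le2E-3\eta .
\]
So for $\zeta=\xi$ the value lies below the interval in \eqref{eq:pairgap}. That interval is longer than $\eta$, and by (F2) it cannot be crossed. Hence
\begin{equation}\label{eq:allclose}
d_n(\mu^\xi,\mu^\zeta)\le2D+2\eta\qquad(\xi,\zeta\in C).
\end{equation}

Next we find an isolating word close to one of the distributions. Fix $\xi\in C$. By Lemma \ref{lem:density}(b) and \eqref{eq:large}, some $\zeta\in C$ has $\rho(\xi,\zeta)\ge(D_1-\eta)n$. By (i), the coordinates in $S$ contribute at least $D_1-2\eta$ to $d_n(\mu^\xi,\mu^\zeta)$. By \eqref{eq:allclose}, the other coordinates contribute at most
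\[
2D-D_1+4\eta\le D-\eta .
\]
There is therefore a word $x'$ such that the coordinates outside $S$ contribute at most $D-\eta$ to $d_n(\mu^\xi,x')$. Let $y$ agree with $\xi$ on $S$ and with $x'$ elsewhere. By (i), $d_n(\mu^\xi,y)\le D$. Chebyshev's inequality gives
\[
\mu^\xi(N(y))\ge1-\frac{\eta^2}{(E-D)^2}>\frac12 .
\]
Let $z$ be the isolating word for $y$ from Lemma \ref{lem:isolating}. Then $d_n(\cdot,z)\le D$ with $\mu^\xi$-probability greater than $1/2$. A second use of Chebyshev's inequality gives
\begin{equation}\label{eq:start}
d_n(\mu^\xi,z)\le D+2\eta\le E-\eta .
\end{equation}

Finally, since $z$ is isolating, (F1) shows that
\[
d_n(\mu^\zeta,z)\notin(D+\eta,\ E-\eta]\qquad(\zeta\in C).
\]
This interval is also longer than $\eta$. By \eqref{eq:start} and (F2), $d_n(\mu^\zeta,z)\le D+\eta$ for every $\zeta\in C$. Using (i) and \eqref{eq:large}, we get
\[
\rho(\zeta,z_S)\le(D+\eta)n+k<(D_1-\eta)n\le\den(C)\qquad(\zeta\in C).
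\]
This contradicts Lemma \ref{lem:density}(b).
\end{IEEEproof}

We can now prove the lower bound in \eqref{eq:hamming}. The definition of $\lambda$ gives $D/\lambda<E_*$ and $(D+2E)/\lambda\ge E_*$. Choose $D_0,D_1$ with
\[
D/\lambda<D_0<D_1<\min\{E/\lambda,E_*\},
\]
and choose $D'\in(D,\lambda D_0)$. For $R>\Rm(D|E)$, Lemma \ref{lem:reduction} gives a $(D',E)$-refinable set of size at least $q^n2^{-nR-o(n)}$.

Put $n'=\lfloor\lambda n\rfloor$. Keep the words with the most frequent suffix of length $n-n'$, and delete that suffix. This leaves $A'\subset\cX^{n'}$ with
\[
|A'|\ge q^{n'}2^{-nR-o(n)}.
\]
For large $n$, the set $A'$ is $(D_0,E/\lambda)$-refinable. Indeed, one can append the suffix to the side-information and truncate the reproduction, because $n'E/\lambda\le nE$ and $nD'\le n'D_0$.

Since $D_1+2E/\lambda>E_*$, Lemmas \ref{lem:key} and \ref{lem:density}(c) give $\log|A'|\le n'h_q(D_1)+o(n)$. Thus $R\ge\lambda R(D_1)$. Letting $D_1\downarrow D/\lambda$ completes the converse. \hfill\IEEEQED

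\subsection{Proof of Direct Part}

If $D+2E\ge E_*$, an ordinary rate-distortion code suffices. Otherwise fix $0<\varepsilon<R(D+2E)$. Draw independent uniform codewords, in a fixed order, and arrange them in $m_n$ bins of size $b_n$, where
\[
m_n=\bigl\lceil2^{n(R(D)-R(D+2E)+2\varepsilon)}\bigr\rceil,\qquad
b_n=\bigl\lceil2^{n(R(D+2E)-\varepsilon)}\bigr\rceil .
\]
Let $z(x)$ be the first codeword within distortion $D$ of $x$. Call $x$ \emph{regular} if $z(x)$ exists and no other codeword in its bin is within distortion $D+2E$ of $x$.

A uniform word is within distortion $t$ of $x$ with probability $p(t)=2^{-nR(t)+o(n)}$. Given the index of $z(x)$, the later codewords are uniform, and the earlier ones are conditioned to lie outside the ball of radius $D$ around $x$. Each of them is thus within $D+2E$ of $x$ with probability at most $p(D+2E)$. Therefore
\[
\Pr\{x\text{ is not regular}\}\le\exp(-m_nb_np(D))+(b_n-1)p(D+2E)\to0 .
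\]
Fix a codebook for which $X^n$ is regular with probability $1-o(1)$.

For a regular $x$, the encoder sends the bin index of $z(x)$; otherwise it sends a fixed index. Given a message and $y$, the decoder looks for a regular $x'$ with that message and $d_n(x',y)\le E$. It outputs $z(x')$ for the first such $x'$, or a fixed word if there is none.

If $x$ is regular and $d_n(x,y)\le E$, then the search succeeds and
\[
d_n(x,z(x'))\le d_n(x,y)+d_n(y,x')+d_n(x',z(x'))\le2E+D .
\]
Regularity forces $z(x')=z(x)$. Hence the expected distortion is at most $D+\delta_n+o(1)$ for every channel in $\cW_m(E)$. Let $\varepsilon\downarrow0$. \hfill\IEEEQED

\section{Conclusion}

Suppose that a reproduction can be reused as side-information and that $D<E$. A deterministic encoder then gains nothing from average distortion constrained side-information. Under the maximum constraint, it needs at least the common reconstruction rate. For the uniform source with Hamming distortion, we determined exactly when maximum distortion constrained side-information helps, and found the rate to within one bit. We have not determined the exact rate for $D+2E<1-1/q$. At $D=0$, the gap in \eqref{eq:hamming} is the classical one between the Plotkin and Gilbert-Varshamov bounds.

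\appendices

\section{Proof of Lemma \ref{lem:pinning}}\label{app:pinning}

For fixed indices $j,i_1,\ldots,i_T$, the chain rule gives, in nats,
\[
\sum_{t=0}^{T-1}I(X_j;X_{i_{t+1}}|X_{i_1},\ldots,X_{i_t})\le H(X_j)\le\ln|\cX| .
\]
Averaging over independent uniform indices, we get
\[
\frac1{n^2}\sum_{i,j}I(X_i;X_j|L,X_L)\le\frac{\ln|\cX|}T .
\]
Pinsker's inequality and Jensen's inequality give the claim. \hfill\IEEEQED

\section{Proof of Proposition \ref{prop:binary}}\label{app:binary}

We use the following theorem of Frankl \cite{Frankl}, as stated in \cite[Theorem 16]{KL}. If $p$ is prime and the distances between distinct words of a binary code of length $n$ lie in $a$ nonzero residue classes modulo $p$, then the code has at most $\sum_{i\le a}\binom ni$ words.

Let $R>\Rm(D|E)$ and $D'\in(D,E)$, and take $A$ from Lemma \ref{lem:reduction}. Its words have the same weight, so all its distances are even. Put $a=\lfloor D'n\rfloor$. By the prime number theorem, we can choose an odd prime $p$ with $a<p\le En$ and $p/n\to E$.

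Two words of $A$ at distance at most $2p$ are both within distance $p$ of some word. By refinability, they are at distance at most $2a$. Within a ball of radius $p+a$, the distances of $A$ therefore belong to
\[
\{2,4,\ldots,2a\}\cup\{2p+2,\ldots,2p+2a\}.
\]
These form $a$ nonzero residue classes modulo $p$. So every such ball contains at most $2^{nh(D')}$ words of $A$. Averaging over the center of the ball gives
\[
|A|\,2^{-nR(D'+E)-o(n)}\le2^{nh(D')}.
\]
Thus $R\ge R(D')-R(D'+E)$, and letting $D'\downarrow D$ proves the first inequality.

The second inequality follows from $D+E-2DE<\min\{D+E,1/2\}$. For the third, let $U$ in Proposition \ref{prop:stochastic} be the constant function whose value is $X$ flipped with probability $D$. That value differs from $Y$ with probability at most $D+E-2DE$. Hence $I(U;X|Y)=H(U|Y)-h(D)\le h(D+E-2DE)-h(D)$. \hfill\IEEEQED

\end{document}
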